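# The Limits of Demographically-Blind Logistic Regression under Strong Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well logistic regression can perform when it does not see the sensitive attribute and its output must be independent of that attribute. We work at the population level, with bounded features and finitely many groups, and allow the coefficients to be drawn at random. For features with bounded densities, we determine the optimal classification error exactly. Independence costs as much as two constraints: equal acceptance rates, and equal averages of the logarithm of the normalized margin. The second constraint can raise the error from zero to nearly one half. We also characterize, for every $p\ge1$, when coefficients with a finite $p$-th moment can achieve independence with a smaller logistic loss than every constant prediction. In some populations this is possible only with coefficients of infinite variance.

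## 1 INTRODUCTION

Scores produced by classifiers inform decisions about credit, employment and medical treatment. The threshold that turns a score into a decision is often chosen after training, and sensitive attributes are often unavailable when the score is computed. Both facts make it harder to guarantee that groups are treated alike.

Jiang et al. (2019) address the first difficulty with *strong demographic parity* (SDP), which requires the score itself to be independent of the sensitive attribute. They prove that transport to a Wasserstein-1 barycenter reaches SDP with the fewest expected prediction changes. That procedure reads the attribute. For the second difficulty they propose a demographically-blind logistic regression with a Wasserstein-1 penalty, but do not establish what performance is attainable with such models.

A logistic model has finitely many parameters, whereas SDP imposes a constraint at every threshold, so the only fair models may be constant. The standard remedy is to draw the model at random from an ensemble (Agarwal et al., 2019). A lower bound for ensembles applies to every method of training blind logistic models, whatever its penalty or optimizer.

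In this paper, we prove such lower bounds and match them with constructions. The features are bounded and their distribution is known throughout.

- **Classification error.** Suppose that the $k$ groups have bounded densities. The infimum of the error over SDP ensembles equals the value of a linear program with $2(k-1)$ fairness constraints (Theorem 1). Half of them express demographic parity at one threshold, and the others equalize the average logarithm of the margin. In one example, a perfect linear classifier satisfies demographic parity, yet every SDP ensemble has error close to $1/2$.
- **Logistic loss.** For each $p\ge 1$, we give a necessary and sufficient condition for an SDP ensemble with a finite $p$-th moment to beat the best constant (Theorem 2). For two groups and $p=1$ there is a dichotomy. If one group dominates the other in convex order along every direction, all members of such an ensemble are fair on their own. Otherwise, such an ensemble can beat the constant exactly when a single model with equal mean logits can.

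Both constructions use the same idea. Multiplying the coefficients by a Pareto variable can reverse the sign of a disparity that no mixture of bounded models reverses.

## 2 STRONG DEMOGRAPHIC PARITY FOR ENSEMBLES

Let $A\in\{1,\dots,k\}$ be the group, $X\in\mathbb R^d$ a bounded feature vector, and $Y\in\{0,1\}$ the class. Every group and both classes have positive probability. We write $\mathbb E_a$ for expectation given $A=a$, and $\mu_a=\mathbb E_aX$.

A *model* $w=(\theta,b)\in\mathbb R^{d+1}$ has slope $\theta$, intercept $b$ and logit $w(x)=\theta\cdot x+b$. An *ensemble* is the law $\Pi$ of a random model $W$, drawn for each individual independently of $(A,X,Y)$. Its belief variable is $S=\sigma(W(X))$, where $\sigma(t)=1/(1+e^{-t})$. We call $\Pi$ *fair* if $S$ is independent of $A$. Equivalently, the disparity

$$\mathrm{SPDD}=\sum_{a\ne a'}\mathcal W_1\big(\mathrm{Law}(S\mid A=a),\mathrm{Law}(S\mid A=a')\big)$$

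of Jiang et al. is zero. We measure performance by

$$\mathrm{Err}_\tau(\Pi)=\mathbb P(\mathbf 1_{S>\tau}\ne Y),\qquad J(\Pi)=\mathbb E\big[\log(1+e^{W(X)})-Y\,W(X)\big].$$

The best constant model is $(0,b_0)$, where $\sigma(b_0)=\mathbb P(Y=1)$. Its logistic loss is denoted by $J_0$.

Let $D_w$ be the $\mathbb R^{k-1}$-valued measure on $\mathbb R$ with coordinates

$$\mathrm{Law}(w(X)\mid A=a)-\mathrm{Law}(w(X)\mid A=k),\qquad a<k.$$

A *weighting* is a finite positive measure $\Pi$ on models, and we identify $w$ with the unit mass at $w$. Put

$$D_\Pi=\int D_w\,d\Pi(w),\qquad \langle\varphi,\Pi\rangle=\int\varphi(t)\,dD_\Pi(t).$$

A nonzero weighting normalizes to a fair ensemble exactly when $D_\Pi=0$.

We use two operations on weightings. The image of $\Pi$ under $w\mapsto rw$ is written $r\circ\Pi$; its disparity measure is the image of $D_\Pi$ under $t\mapsto rt$. For a finite positive measure $\alpha$ on $\mathbb R$, convolution in the intercept is written $\Pi*\alpha$, and $D_{\Pi*\alpha}=D_\Pi*\alpha$.

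**Remark 1.** Finite ensembles are not enough. Suppose that the support of group 1 lies in the interior of the convex hull of the support of group 2. Models with $\theta=0$ contribute nothing to $D_\Pi$. Every other model has a strictly larger maximal logit in group 2, and so does any finite mixture of such models. Hence all members of a finite fair ensemble have slope zero. Moving an arbitrarily small fraction of group 2 to the vertices of a large simplex puts any population in this position.

## 3 LIMITS OF BLIND LOGISTIC REGRESSION

We first develop a way of making weightings exactly fair. We then apply it to the classification error and to the logistic loss.

### 3.1 EXACT REPAIR

**Preliminary.** A subset of a finite-dimensional space *positively spans* the space if its nonnegative combinations give every vector. This holds exactly when no nonzero linear functional is nonnegative on the subset. In that case some finite subset positively spans, and it still does after a small perturbation within the space.

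For $q>0$, let $H_q(w)=\langle|t|^q,w\rangle$. A *cone* is a nonempty set $V\subset\mathbb R^d$ closed under multiplication by all real scalars. We call it *$q$-balanced* if, for every $c\in\mathbb R^{k-1}$,

$$c\cdot H_q\ge0\ \text{ on }V\times\mathbb R\quad\Longrightarrow\quad c\cdot H_q=0\ \text{ on }V\times\mathbb R.$$

In words, no mixture of groups dominates another in the $q$-th absolute moments of all these logits, unless the moments all agree.

For $p\ge0$, let $Q_p=(\{p\}\cup\{2,4,\dots\})\cap(0,p]$. The cone $\{0\}$ is balanced, and unions and closures of $q$-balanced cones are $q$-balanced. We can therefore define the closed cone

$$V_p=\text{the largest cone that is $q$-balanced for all }q\in Q_p .$$

In particular, $V_0=\mathbb R^d$.

**Lemma 1.** *Let $\zeta\neq0$ be a compactly supported finite signed measure on $\mathbb R$ of total mass zero. Let $j\ge1$ be the least index with $\int t^jd\zeta\ne0$, and put $F_q(b)=\int|t+b|^qd\zeta(t)$.*

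1. *If $q>0$ is not an even integer, then $F_q$ is not identically zero.*
2. *If $2i<q<2i+1$ for an integer $i\ge0$, and $F_q\ge0$, then $j$ is even, $j\le2i$ and $\int t^jd\zeta>0$.*
3. *If $\zeta$ has a bounded density, then $\int\log|t+b|\,d\zeta(t)<0$ for some $b$.*

See Appendix A for the proof.

**Leading Moments.** For the rest of this subsection, fix $p\ge0$ and put $V=V_p$. Define

$$m_j(\Pi)=\langle t^j,\Pi\rangle,\qquad L_j=\mathrm{span}\{m_j(w):w\in V\times\mathbb R\},\qquad L=\bigcup_j L_j.$$

Expanding $m_j(\theta,b+s)$ as a polynomial in $s$ shows that $\{0\}=L_0\subset L_1\subset\cdots$. Compactly supported measures are determined by their moments, so $c\perp L$ exactly when $c\cdot D_w=0$ for all $w\in V\times\mathbb R$. In particular, $D_\Pi$ takes values in $L$ for every weighting on $V\times\mathbb R$.

Choose an orthonormal basis $e_1,\dots,e_n$ of $L$ and integers $j_i\ge1$ such that $L_j=\mathrm{span}\{e_i:j_i\le j\}$. If $n=0$, every ensemble on $V\times\mathbb R$ is fair and no repair is needed.

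A weighting $\Pi$ on $V\times\mathbb R$ is *admissible* if it has a finite $p$-th moment, $D_\Pi$ has compact support, and $m_j(\Pi)\in L_j$ for all $j$. Compactly supported weightings on $V\times\mathbb R$ are admissible. For admissible $\Pi$, set

$$g_i^\Pi(t)=\int_{u>t}\frac{(u-t)^{j_i-1}}{(j_i-1)!}\,d(e_i\cdot D_\Pi)(u).$$

The moments of $e_i\cdot D_\Pi$ of order less than $j_i$ vanish. Hence $g_i^\Pi$ is bounded and vanishes outside any interval supporting $D_\Pi$. With derivatives in the sense of distributions,

$$D_\Pi=\sum_i e_i\,(-\partial)^{j_i}g_i^\Pi,\qquad \ell_i(\Pi):=\int g_i^\Pi=\frac{e_i\cdot m_{j_i}(\Pi)}{j_i!}.\tag{1}$$

We call $\ell(\Pi)\in\mathbb R^n$ the vector of leading moments. Replacing $w$ by $-w$ reverses the odd ones. The next lemma allows us to reverse the even ones of order greater than $p$.

**Lemma 2.** *Let $q>p$ be a non-integer, and let $\lambda$ be a finitely supported weighting on $V\times\mathbb R$ with $\langle t_+^q,\lambda\rangle=\langle t_-^q,\lambda\rangle=0$. Then*

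$$\lambda^{(q)}=\int_1^\infty(r\circ\lambda)\,qr^{-q-1}dr$$

*is admissible, and*

$$m_j(\lambda^{(q)})=\frac{q}{q-j}\,m_j(\lambda)\quad\text{for all }j.$$

*If $D_\lambda$ is supported in $[-B,B]$, so is $D_{\lambda^{(q)}}$.*

*Proof.* The $p$-th moment is finite because $q>p$. Let $R$ have density $qr^{-q-1}$ on $[1,\infty)$. For $u>0$, the variable $Ru$ has density $qu^qt^{-q-1}$ on $t\ge u$. On $t>0$, therefore, $D_{\lambda^{(q)}}$ has density

$$q\,t^{-q-1}\int_{(0,t]}u^q\,dD_\lambda(u).\tag{2}$$

By hypothesis, this vanishes for $t>B$. For $j\ge1$, its integral against $t^j$ is

$$\int_{(0,B]}qu^q\,\frac{B^{j-q}-u^{j-q}}{j-q}\,dD_\lambda(u)=\frac q{q-j}\int_{(0,B]}u^j\,dD_\lambda(u).$$

The negative half-line is treated in the same way, and the origin does not contribute. For $j=0$, both sides of the claimed identity are zero. ∎

**Lemma 3.** *Every vector in $\mathbb R^n$ equals $\ell(\Pi)$ for some admissible $\Pi$.*

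See Appendix B for the proof.

**From Moments to Distributions.** Control of these $n$ numbers suffices to cancel a disparity at all thresholds.

**Lemma 4.** *There are a probability density $\nu$ with exponential tails and weightings $\Gamma_i^\pm$ on $V\times\mathbb R$, with finite $p$-th moments, such that*

$$D_{\Gamma_i^\pm}=\pm e_i(-\partial)^{j_i}\nu,\qquad i=1,\dots,n.$$

*Proof.* Let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$. By Lemma 3, choose admissible $\Pi_0,\dots,\Pi_n$ with $\ell(\Pi_l)=u_l$ for $l\ge1$ and $\ell(\Pi_0)=-(1,\dots,1)$.

Compactly supported finite signed measures form a commutative ring under convolution, and total mass is a ring homomorphism. Over this ring, let $G$ be the matrix with columns $g^{\Pi_1},\dots,g^{\Pi_n}$, and let $\Delta=\det G$. The masses of the entries of $G$ form the identity matrix. The same then holds for its adjugate, and $\Delta$ has mass one.

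Fix $i$ and a sign, and define

$$\beta_0=2\Delta,\qquad(\beta_1,\dots,\beta_n)^\top=\mathrm{adj}(G)*\big(\pm u_i\delta_0-2g^{\Pi_0}\big).$$

Since $G*\mathrm{adj}(G)=\Delta I$,

$$\sum_{l=0}^ng^{\Pi_l}*\beta_l=\pm u_i\Delta.\tag{3}$$

Each $\beta_l$ has mass $1$, $2$ or $3$, but it need not be positive.

Let $\rho_T(t)=e^{-|t|/T}/(2T)$. Any signed measure $\beta$ supported in $[-B,B]$ satisfies

$$\beta*\rho_T\ge\big(\beta(\mathbb R)-|\beta|(\mathbb R)(e^{B/T}-1)\big)\rho_T.\tag{4}$$

A single large $T$ therefore makes $\beta_l*\rho_T$ positive for every $l$, every $i$ and both signs. Set

$$\nu=\Delta*\rho_T,\qquad\Gamma_i^\pm=\sum_{l=0}^n\Pi_l*(\beta_l*\rho_T).$$

These are positive and have the stated tails and moments. The identity follows from (1) and (3). ∎

Write $\nu_h$ for the law of $hZ$, where $Z\sim\nu$.

**Proposition 1.** *For every admissible $\Pi$ and every $h>0$, there is a weighting $\Xi$ on $V\times\mathbb R$, with a finite $p$-th moment, such that $D_{\Pi*\nu_h+\Xi}=0$ and*

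$$\int d\Xi\le C\sum_ih^{-j_i}\|g_i^\Pi\|_1.$$

*If $p\ge1$, then also*

$$\int\|\theta\|\,d\Xi\le C\sum_ih^{1-j_i}\|g_i^\Pi\|_1.$$

*The constant $C$ does not depend on $\Pi$ or $h$.*

*Proof.* Dilation gives $D_{h\circ\Gamma_i^\pm}=\pm h^{j_i}e_i(-\partial)^{j_i}\nu_h$. Take

$$\Xi=\sum_ih^{-j_i}\Big[(h\circ\Gamma_i^-)*(g_i^\Pi)_++(h\circ\Gamma_i^+)*(g_i^\Pi)_-\Big].$$

Then $D_\Xi=-\sum_ie_i(-\partial)^{j_i}(g_i^\Pi*\nu_h)$, which is $-D_{\Pi*\nu_h}$ by (1). Both bounds follow from the formula for $\Xi$, because convolution in the intercept leaves slopes unchanged. ∎

### 3.2 OPTIMAL CLASSIFICATION ERROR

In this subsection, $X$ has a bounded density in each group. There is then a constant $C$ such that

$$\mathbb P(|u(X)|\le s\mid A=a)\le Cs\tag{5}$$

for all $a$, all $s>0$ and all unit vectors $u=(\theta,b)$. Indeed, suppose that $\|X\|\le N$ with $N\ge1$. If $\|\theta\|\ge1/(4N)$, the event is a slab of width at most $8Ns$. Otherwise $|u(X)|\ge1/2$.

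Define

$$\mathrm{err}(u)=\mathbb P(\mathbf 1_{u(X)>0}\ne Y),\qquad\Phi(u)=(\Phi_{\rm sgn}(u),\Phi_{\log}(u))=\big(\langle\mathrm{sgn}\,t,u\rangle,\langle\log|t|,u\rangle\big).$$

By (5), the logarithms are uniformly integrable and these functions are continuous on the unit sphere. Consider the linear program

$$\mathrm{Err}^*=\min\Big\{\int\mathrm{err}\,d\lambda:\ \lambda\text{ a probability on the unit sphere},\ \int\Phi\,d\lambda=0\Big\}.\tag{6}$$

The constraints on $\Phi_{\rm sgn}$ are ordinary demographic parity. Those on $\Phi_{\log}$ require the margin $|u(X)|$ to have the same geometric mean in every group.

Constant models are feasible, and the minimum is attained by compactness. The point $(\mathrm{Err}^*,0)$ lies on the boundary of the convex hull of the range of $(\mathrm{err},\Phi)$ in $\mathbb R^{2k-1}$. Carathéodory's theorem, applied in a supporting hyperplane, gives a minimizer with at most $2k-1$ atoms.

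**Theorem 1.** *Suppose that $X$ is bounded and has a bounded density in each group. Every fair ensemble has $\mathrm{Err}_\tau\ge\mathrm{Err}^*$ for all $\tau\in(0,1)$. Conversely, for every $\varepsilon>0$ there is a fair ensemble with $\mathrm{Err}_\tau\le\mathrm{Err}^*+3\varepsilon$ for all $\tau\in(\varepsilon,1-\varepsilon)$.*

Thus $\mathrm{Err}^*$ is the infimum both for the error at $\tau=1/2$ and for the error averaged over a uniform threshold.

*Proof.* **Lower bound.** Let $W$ be drawn from a fair ensemble. Subtracting $\sigma^{-1}(\tau)$ from the intercept preserves fairness, so we may assume that $\tau=1/2$. Replacing the value $W=0$ by $(0,-1)$ changes neither the predictions nor $D_\Pi$. Put $U=W/\|W\|$. The error is $\mathbb E\,\mathrm{err}(U)$, and fairness gives $\mathbb E\,\Phi_{\rm sgn}(U)=0$.

Let $X_a$ have the feature law of group $a$, with $(X_1,\dots,X_k)$ independent of $W$. By (5), $\xi_a=\log|U(X_a)|$ is integrable. The variables $\log\|W\|+\xi_a=\log|W(X_a)|$ all have the same law. If $\kappa_M$ denotes clipping to $[-M,M]$, then

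$$\mathbb E\big[\kappa_M(\log\|W\|+\xi_a)-\kappa_M(\log\|W\|+\xi_k)\big]=0.$$

The integrand is bounded by $|\xi_a-\xi_k|$ and tends to $\xi_a-\xi_k$ as $M\to\infty$. Hence $\mathbb E\,\Phi_{\log}(U)=0$, with no moment assumption on $W$. The law of $U$ is feasible in (6).

**Upper bound.** We use Section 3.1 with $p=0$ and $V=\mathbb R^d$.

*Step 1: the range of $\Phi$ positively spans $L\times L$.* Suppose that $c\cdot\Phi_{\rm sgn}+c'\cdot\Phi_{\log}\ge0$ on the sphere, with $c,c'\in L$. Both functions are invariant under positive scaling, because $D_w$ has mass zero. So the inequality holds for all $w\ne0$. Adding its values at $w$ and $-w$ gives $c'\cdot\Phi_{\log}\ge0$. Lemma 1(3) then forces $c'\cdot D_w=0$ for all $w$, and so $c'=0$. Now $c\cdot\Phi_{\rm sgn}$ is odd and nonnegative, hence zero. Varying the intercept shows that $c\cdot D_w=0$ for all $w$, and so $c=0$.

*Step 2: passing from logarithms to powers.* Choose a finite set $F$ of unit vectors whose images positively span $L\times L$. There is a feasible $\lambda_F$ that gives positive weight to every point of $F$: express $-\sum_{u\in F}\Phi(u)$ as a nonnegative combination, add one to each weight, and normalize. Let $\lambda^*$ be a finitely supported minimizer of (6), and put $\lambda=(1-\varepsilon)\lambda^*+\varepsilon\lambda_F$, where we may assume that $\varepsilon<1/2$.

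For $0<q<1$, define

$$\Phi_q(u)=\Big(\big\langle\mathrm{sgn}(t)|t|^q,u\big\rangle,\ \big\langle(|t|^q-1)/q,u\big\rangle\Big)\in L\times L.$$

By dominated convergence, $\Phi_q(u)\to\Phi(u)$ as $q\downarrow0$. A basis chosen from $\Phi(F)$ remains a basis under this perturbation. For small $q$, we can therefore adjust the positive weights on $F$ by $o(1)$ and normalize, obtaining probabilities $\lambda_q\to\lambda$ with $\int\Phi_q\,d\lambda_q=0$. Since $D_{\lambda_q}$ has mass zero, this says that $\langle t_\pm^q,\lambda_q\rangle=0$.

*Step 3: repair.* By Lemma 2, the ensemble $\Pi_q=\lambda_q^{(q)}$ is admissible, and $D_{\Pi_q}$ is supported in an interval that does not depend on $q$. By (2) and (5), $D_{\Pi_q}$ has no atom at zero and has a density of norm at most

$$q|t|^{-q-1}\cdot|t|^q\cdot C'|t|=C'q.$$

Thus $\|g_i^{\Pi_q}\|_1=O(q)$. Apply Proposition 1 with $h=1$ and normalize. We obtain a fair ensemble whose logit, outside an event of probability $O(q)$, is

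$$R\,U(X)+Z,\qquad U\sim\lambda_q,\quad Z\sim\nu,\quad\mathbb P(R>r)=r^{-q}\ \ (r\ge1).$$

As $q\downarrow0$, $R$ tends to infinity in probability while $\nu$ stays fixed. By (5), for small $q$,

$$\mathbb P\big(|S-\mathbf 1_{U(X)>0}|>\varepsilon\big)\le\varepsilon,\qquad\int\mathrm{err}\,d\lambda_q\le\mathrm{Err}^*+2\varepsilon.$$

These two inequalities give the result. ∎

The lower bound persists when parity holds approximately at every threshold, unless the coefficients range over many orders of magnitude.

**Proposition 2.** *Under the assumptions of Theorem 1, let an ensemble satisfy $0<r_0\le\|W\|\le r_1$ and*

$$|\mathbb P(S>\tau\mid A=a)-\mathbb P(S>\tau\mid A=k)|\le\varepsilon$$

*for all $a$ and $\tau$, where $0<\varepsilon\le1/2$. Then*

$$\mathrm{Err}_{1/2}\ge\mathrm{Err}^*-C\varepsilon\log\frac{r_1}{r_0\varepsilon},$$

*where $C$ depends only on the population.*

See Appendix C for the proof. As $\varepsilon\to0$, a fixed improvement on $\mathrm{Err}^*$ thus requires $r_1/r_0=e^{\Omega(1/\varepsilon)}$.

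### 3.3 LOGISTIC LOSS

The ensembles built for Theorem 1 have no first moment, and their logistic loss can be infinite. We now determine what remains possible under a moment condition. No densities are assumed. Let

$$M_p=\{v\in\mathrm{span}\,V_p:\ v\cdot\mu_1=\dots=v\cdot\mu_k\}.$$

**Theorem 2.** *Suppose that $X$ is bounded. Let $p>0$, and let $\mathcal F_p$ be the set of fair ensembles with $\mathbb E\|W\|^p<\infty$.*

1. *In every member of $\mathcal F_p$, the slope lies in $V_p$ almost surely.*
2. *Every $\theta\in V_p$ has positive probability as a slope in some member of $\mathcal F_p$.*
3. *For $p\ge1$, the mean slopes of the members of $\mathcal F_p$ form exactly the space $M_p$.*
4. *For $p\ge1$, some member of $\mathcal F_p$ has $J<J_0$ if and only if $\mathrm{Cov}(X,Y)$ is not orthogonal to $M_p$.*

*Proof.* (1) Fix $\Pi\in\mathcal F_p$. Among the closed cones $V$ that contain the slope almost surely, choose one that minimizes $\sum_{q\in Q_p}\dim\mathrm{span}\,H_q(V\times\mathbb R)$. Suppose that $V$ fails to be $q$-balanced for some $q\in Q_p$, as witnessed by $c$. Fairness and the moment condition give

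$$\int c\cdot H_q(\theta,b+s)\,d\Pi(\theta,b)=0\quad\text{for every }s\in\mathbb R.$$

The integrand is nonnegative. Taking rational $s$ and using continuity, we find that the slope lies almost surely in

$$V'=\{\theta\in V:\ c\cdot H_q(\theta,b)=0\text{ for all }b\}.$$

This is a closed cone, because $H_q(rw)=|r|^qH_q(w)$. Its sum of dimensions is smaller than that of $V$, a contradiction. Hence $V\subset V_p$.

(2) Apply Proposition 1 to the model $(\theta,0)$ and normalize.

(3) The set of mean slopes is convex and closed under real scalings, so it is a linear subspace. It lies in $M_p$ by part (1) and the equality of mean logits.

Conversely, let $v\in M_p$. Since $V_p$ is a cone, $v$ is the mean slope of a finite ensemble $\lambda$ on $V_p\times\mathbb R$. We have $m_1(\lambda)=0$, so $\int g_i^\lambda=0$ whenever $j_i=1$. Let $\alpha_h$ be uniform on $[-h,h]$, and put $\Pi=\lambda*\alpha_h$. Then $g_i^\Pi=g_i^\lambda*\alpha_h$ has norm $\|g_i^\Pi\|_1\le\|g_i^\lambda\|_1$. When $j_i=1$, it is $O(1/h)$ in size and vanishes except within a fixed distance of $\pm h$, so $\|g_i^\Pi\|_1=O(1/h)$.

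Both bounds of Proposition 1 therefore tend to zero as $h\to\infty$. The mean slopes of the resulting fair ensembles tend to $v$. Subspaces of $\mathbb R^d$ are closed, so $v$ is attained.

(4) The loss of a single model is a convex, Lipschitz and differentiable function of $w$. Its gradient at $(0,b_0)$ is $(-\mathrm{Cov}(X,Y),0)$. An ensemble with mean slope $v$ thus has

$$J\ge J_0-v\cdot\mathrm{Cov}(X,Y),$$

which proves necessity. For sufficiency, part (3) gives a fair $W$ with $v\cdot\mathrm{Cov}(X,Y)>0$. The ensemble $(0,b_0)+\varepsilon W$ is also fair. By dominated convergence, its loss is $J_0-\varepsilon\,v\cdot\mathrm{Cov}(X,Y)+o(\varepsilon)$. ∎

By Lemma 1(2) with $i=0$, we have $V_p=\mathbb R^d$ for every population when $p<1$. Obstructions can first appear at $p=1$, and this is the case relevant to penalized training.

**Wasserstein-1 Penalization.** Say that the classes *overlap* if $\mathbb P((2Y-1)w(X)<0)>0$ for every $w\ne0$.

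**Corollary 1.** *Suppose that $X$ is bounded and the classes overlap. If $\mathrm{Cov}(X,Y)\perp M_1$, every sequence of ensembles with $\mathrm{SPDD}\to0$ has $\liminf J\ge J_0$. Otherwise, some ensemble has $\mathrm{SPDD}=0$ and $J<J_0$.*

*Proof.* By overlap and compactness of the sphere, $J(w)\ge\mathbb E[((2Y-1)w(X))_-]\ge c\|w\|$ for some $c>0$. A sequence with bounded loss therefore has bounded first moments, and a subsequence converges weakly to an ensemble with a finite first moment. The group laws of $S$ converge weakly on $[0,1]$, hence in $\mathcal W_1$. So the limit is fair if $\mathrm{SPDD}\to0$. Since $J$ is weakly lower semicontinuous, both claims follow from Theorem 2(4). ∎

**Two Groups.** Call two groups *nested* if, after relabelling them if necessary,

$$\mathbb E_1|w(X)|\le\mathbb E_2|w(X)|\quad\text{for all }w.$$

Equivalently, every projection of group 1 is below the corresponding projection of group 2 in convex order. This is the lift zonoid order of Koshevoy and Mosler (1998).

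**Corollary 2.** *Let $k=2$ and let $X$ be bounded. If the groups are nested, almost every model in a member of $\mathcal F_1$ is itself fair. Otherwise, some member of $\mathcal F_1$ has $J<J_0$ if and only if $\mathrm{Cov}(X,Y)\notin\mathrm{span}\{\mu_1-\mu_2\}$.*

*Proof.* For nested groups, $H_1$ has constant sign, so it vanishes on $V_1\times\mathbb R$. Lemma 1(1) gives $D_w=0$ there. For other groups, $H_1$ takes both signs, so $V_1=\mathbb R^d$. Now apply Theorem 2. ∎

By the argument for Theorem 2(4), the last condition also says that some single model with equal mean logits beats the constant. Equality of mean logits is the relaxation used by Zafar et al. (2017).

**Affinely Independent Means.** In this case heavy tails are not needed, and an approximately fair model can be made exactly fair at a controlled cost.

**Corollary 3.** *Suppose that $X$ is bounded and $\mu_1,\dots,\mu_k$ are affinely independent. Choose $v_1,\dots,v_{k-1}$ with $v_l\cdot(\mu_a-\mu_k)=\mathbf 1_{a=l}$, and let $N$ bound every $|v_l\cdot X|$.*

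1. *$V_p=\mathbb R^d$ for every $p$.*
2. *If $\mathrm{Cov}(X,Y)\notin\mathrm{span}\{\mu_a-\mu_k\}_{a<k}$, some fair ensemble with at most $k+1$ slopes and exponentially tailed intercepts has $J<J_0$.*
3. *For any model $w$, let $\eta$ be the sum over $a<k$ of the $\mathcal W_1$ distances between its logit laws in groups $a$ and $k$. Some fair ensemble satisfies $\mathbb E|S-\sigma(w(X))|\le C(k,N)\sqrt\eta$.*

The left side in (3) is the expected fraction of predictions changed at a uniform threshold.

*Proof.* As $b\to\pm\infty$,

$$c\cdot H_q(\theta,b)=\pm q|b|^{q-1}\big(c\cdot m_1(\theta,0)+o(1)\big).$$

If $c\cdot H_q\ge0$ everywhere, taking $\theta=v_l$ gives $c_l=0$. This proves (1).

Here $L_1=\mathbb R^{k-1}$, so we use the standard basis, with all $j_i=1$. In Lemma 4, take the single models $\Pi_l=(v_l,0)$ and $\Pi_0=(-\sum_lv_l,0)$. The proof of Theorem 2(3), with $\lambda$ a single model, then uses at most $k+1$ slopes. For large $h$, the scaling in the proof of Theorem 2(4) gives (2).

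The functions $g_i^{\Pi_l}$ are bounded by one and supported in $[-kN,kN]$. Hence the scale $T$ in (4), the first absolute moment of $\nu$ and the masses of the $\Gamma_i^\pm$ are bounded in terms of $k$ and $N$. Also $\sum_i\|g_i^w\|_1=\eta$. Since $\sigma$ is Lipschitz, Proposition 1 gives $\mathbb E|S-\sigma(w(X))|\le C(k,N)(h+\eta/h)$. Take $h=\sqrt\eta$, or keep $w$ if $\eta=0$. ∎

## 4 RELATED WORK

One line of work characterizes optimal fair scores among all measurable functions. With access to the attribute, the answer is a Wasserstein barycenter (Jiang et al., 2019; Le Gouic et al., 2020). For blind scores, Chzhen and Schreuder (2020) construct nontrivial fair predictors, and Divol and Gaucher (2024) characterize the optimum for two groups. Chzhen et al. (2024) and Generali Lince et al. (2026) study post-processing and relaxed constraints. The resulting predictors are generally nonlinear, so these results do not determine what logistic models can achieve.

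A second line randomizes over a fixed model class. For finitely many constraints, small mixtures suffice (Cotter et al., 2019). The closest work to ours is that of Agarwal et al. (2019), who impose parity at every threshold, up to a slack, and compete with the best feasible mixture. Their guarantee does not evaluate that mixture, or say whether a nonconstant one exists at zero slack. For equalized odds, Woodworth et al. (2017) note that an exactly fair nonconstant linear predictor requires a special distribution. To our knowledge, the characterizations in Theorems 1 and 2 are new.

Several ingredients of our proofs come from elsewhere.

- Making a signed measure of positive mass positive by convolution goes back to Ruzsa and Székely (1988). Pomatto et al. (2020) use it to obtain stochastic dominance from independent noise, and (4) is a compactly supported version of the idea.
- Einsiedler et al. (2003) study the related question of positive elements in modules over polynomial rings.
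- Lemma 1(1) is a case of the equimeasurability theorem of Plotkin and Rudin (Rudin, 1976).
- The tail formula behind (2) is the exact Pareto case of Breiman's lemma (Breiman, 1965).
- The clipping step in Theorem 1 is a special case of an observation of Simons (1977).
- The proof of Theorem 2(1) is a facial reduction argument (Borwein and Wolkowicz, 1981).

## 5 EXAMPLES

### 5.1 FROM ZERO ERROR TO CHANCE

Let $K>2$. Let $X$ be uniform on $[-1,1]$ in group 1 and uniform on $[-K,K]$ in group 2, and let $Y=\mathbf 1_{X>0}$. At $\tau=1/2$, the belief $\sigma(rX)$ with $r>0$ has zero error and satisfies demographic parity. Its SPDD tends to zero as $r\to\infty$.

**Proposition 3.** *In this population, every fair ensemble satisfies, for all $\tau\in(0,1)$,*

$$\mathrm{Err}_\tau\ge\frac{\mathbb P(A=1)}2\left(1-\frac1{1+\log(K/2)}\right).$$

*Proof.* Put $f(z)=\frac12\int_{-1}^1\log|x-z|\,dx$. This function is even and increasing in $|z|$, with $f(0)=-1$ and $f(1)=\log2-1$. For $|z|\ge1$,

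$$f(z)=\log|z|-\sum_{i\ge1}\frac{z^{-2i}}{2i(2i+1)}.$$

Hence $f(z)\le\log|z|$ for $|z|\ge1$, and $f(z)\ge\log|z|-1$ for all $z$.

A model with $\theta\ne0$ and decision boundary $z=-b/\theta$ has

$$-\Phi_{\log}=\log K+f(z/K)-f(z).$$

This is at least $\log(K/2)$ if $|z|\le1$, and at least $-1$ otherwise. Models with $\theta=0$ have $\Phi_{\log}=0$.

Suppose that a feasible point of (6) gives weight $\pi$ to boundaries in $[-1,1]$. Then $\pi\log(K/2)\le1-\pi$. Every other model makes a constant prediction on group 1, and so misclassifies half of that group. The lower bound of Theorem 1 completes the proof. ∎

The bound tends to $1/2$ as $K\to\infty$ and $\mathbb P(A=1)\to1$. In particular, an accurate model with arbitrarily small SPDD does not imply the existence of an accurate fair ensemble.

### 5.2 HEAVY TAILS CAN BE NECESSARY

Fix $p_*\in(1,2)$ and put $\gamma=2^{-p_*}$. In group 1, let $X=\pm1$ with equal probabilities. In group 2, let $X=0$ with probability $1-\gamma$, and $X=\pm2$ with probability $\gamma/2$ each. Let $\mathbb P(Y=1\mid X,A)=\sigma(X)$.

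**Proposition 4.** *In this population, for every $0<p<p_*$, some member of $\mathcal F_p$ has $J<J_0$. Every member of $\mathcal F_{p_*}$ has slope zero almost surely.*

*Proof.* For $1<q<2$, let $\psi_q(b)=\frac12(|1+b|^q+|1-b|^q)-|b|^q$. Then

$$-H_q(1,b)=\gamma2^q\psi_q(b/2)-\psi_q(b).\tag{7}$$

The function $\psi_q$ is even, and it is nonincreasing on $[0,\infty)$. Indeed, put $r=q-1$. For $0<b<1$, the inequality $\psi_q'(b)\le0$ follows from $(1+b)^r-(1-b)^r\le(2b)^r\le2b^r$. For $b\ge1$, it follows from the concavity of $b\mapsto b^r$.

At $q=p_*$, the expression (7) is therefore nonnegative. It is not identically zero, by Lemma 1(1). By homogeneity, $\mathbb R$ is not $p_*$-balanced, so $V_{p_*}=\{0\}$.

For $1<q<p_*$, (7) equals $\gamma2^q-1<0$ at $b=0$. As $b\to\infty$, it is asymptotic to $\binom q2(4\gamma-1)b^{q-2}>0$. Hence $V_q=\mathbb R$, and $M_q=\mathbb R$ because the means agree. Since $\mathrm{Cov}(X,Y)>0$, Theorem 2 gives both claims. ∎

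## 6 CONCLUSIONS

For bounded features with bounded densities, the optimal error of randomized blind logistic regression under exact SDP is determined by acceptance rates and logarithmic margins. For arbitrary bounded features, whether an ensemble with a finite $p$-th moment, $p\ge1$, can improve on the constant's logistic loss is determined by the space $M_p$. Both results concern known populations. We have not determined the size of the best improvement in logistic loss, or the number of samples needed to learn these ensembles.

# Appendix

## A Power and Logarithmic Potentials

*Proof of Lemma 1.* For non-integer $q$, the binomial series gives

$$F_q(b)=(\pm1)^j\binom qj\Big(\int t^jd\zeta\Big)|b|^{q-j}(1+o(1))\qquad(b\to\pm\infty).\tag{8}$$

(1) For non-integer $q$, the coefficient in (8) is nonzero. For odd $q$, the $(q+1)$-st distributional derivative of $F_q$ is $2\,q!$ times the reflection of $\zeta$, which is nonzero.

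(2) If $F_q\ge0$, then (8) shows that $j$ is even and $\binom qj\int t^jd\zeta>0$. Suppose that $j\ge2i+2$. The function

$$b\mapsto\frac1{q+1}\int\mathrm{sgn}(t+b)|t+b|^{q+1}d\zeta(t)$$

is a primitive of $F_q$, so it is nondecreasing. It is $O(|b|^{q+1-j})$, so it tends to zero at both ends of the line. It must then be constant, contrary to part (1). Hence $j\le2i$. In that range $\binom qj>0$, and so $\int t^jd\zeta>0$.

(3) Let $F(b)=\int\log|t+b|\,d\zeta(t)$. As $|b|\to\infty$,

$$F(b)=\frac{(-1)^{j-1}}j\Big(\int t^jd\zeta\Big)b^{-j}(1+o(1)).\tag{9}$$

If $F\ge0$, then $j$ is even, so the moments of $\zeta$ of orders zero and one vanish. By Taylor's theorem, the primitive

$$b\mapsto\int\big[(t+b)\log|t+b|-(t+b)\big]d\zeta(t)$$

of $F$ is $O(1/|b|)$. Being nondecreasing, it is constant. This contradicts (9). ∎

## B Leading Moments

*Proof of Lemma 3.* **Step 1.** We show that $H_q(V\times\mathbb R)$ positively spans $L$ for all $q>p$ sufficiently close to $p$.

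Suppose first that $p$ is not an even integer. Let $c\in L$ satisfy $c\cdot H_p\ge0$ on $V\times\mathbb R$. Since $V$ is $p$-balanced, $c\cdot H_p=0$ there. Lemma 1(1) gives $c\cdot D_w=0$ for all $w\in V\times\mathbb R$, so $c=0$. Thus finitely many vectors $H_p(w)$ positively span $L$. The claim follows because $H_q(w)$ lies in $L$ and is continuous in $q$.

Now suppose that $p$ is an even integer, possibly zero, and let $p<q<p+1$. Assume that some nonzero $c\in L$ satisfies $c\cdot H_q\ge0$ on $V\times\mathbb R$. Let $j$ be the least index such that $c$ is not orthogonal to $L_j$. There are models $w\in V\times\mathbb R$ with $c\cdot m_j(w)\ne0$. For each of them, Lemma 1(2) applied to $c\cdot D_w$ shows that $j$ is even, $j\le p$ and $c\cdot m_j(w)>0$. So $j\in Q_p$, and $c\cdot H_j=c\cdot m_j$ is nonnegative but not identically zero on $V\times\mathbb R$. This contradicts the fact that $V$ is $j$-balanced.

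**Step 2.** The vectors $\ell(\Pi)$ of admissible weightings are closed under nonnegative combinations. If they do not fill $\mathbb R^n$, some $c\ne0$ satisfies $c\cdot\ell(\Pi)\ge0$ for all admissible $\Pi$. Put

$$j=\min\{j_i:c_i\ne0\},\qquad c'=\sum_{i:\,j_i=j}c_ie_i\in L_j\setminus\{0\}.$$

The weighting $r\circ\Pi$ is admissible, and $\ell_i(r\circ\Pi)=r^{j_i}\ell_i(\Pi)$. Dividing by $r^j$ and letting $r\downarrow0$ gives

$$c'\cdot m_j(\Pi)\ge0\quad\text{for all admissible }\Pi.\tag{10}$$

Since $c'\in L_j\setminus\{0\}$, the inequality is strict for some model $w_0\in V\times\mathbb R$.

If $j$ is odd, then $-w_0$ violates (10). If $j$ is even and $j\le p$, then (10) contradicts the fact that $V$ is $j$-balanced.

In the remaining case $j>p$, so we can choose a non-integer $q\in(p,j)$ as in Step 1. Write $-H_q(w_0)$ as a nonnegative combination of vectors $H_q(w)$ with $w\in V\times\mathbb R$. Together with a unit mass at $w_0$, this gives a finitely supported weighting $\lambda'$ with $\langle|t|^q,\lambda'\rangle=0$. Let $\lambda=\lambda'+(-1)\circ\lambda'$. Then $D_\lambda$ is symmetric, so $\langle t_\pm^q,\lambda\rangle=0$.

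By (10), every atom of $\lambda$ contributes a nonnegative amount to $c'\cdot m_j(\lambda)$, and $w_0$ contributes a positive amount. By Lemma 2, $\lambda^{(q)}$ is admissible and

$$c'\cdot m_j(\lambda^{(q)})=\frac q{q-j}\,c'\cdot m_j(\lambda)<0.$$

This contradicts (10). ∎

## C Approximate Parity

*Proof of Proposition 2.* Let $U=W/\|W\|$, and let $X_a$ be as in the proof of Theorem 1. Each coordinate of $\mathbb E\,\Phi_{\rm sgn}(U)$ has absolute value at most $2\varepsilon$. Since $\log\|W\|$ is bounded, coordinate $a$ of $\mathbb E\,\Phi_{\log}(U)$ equals

$$\int_{\mathbb R}\Big[\mathbb P(|W(X_k)|\le e^s)-\mathbb P(|W(X_a)|\le e^s)\Big]ds.$$

The integrand has absolute value at most $2\varepsilon$, and at most $Ce^s/r_0$ by (5). It vanishes when $e^s\ge Br_1$, where $B$ bounds $\|(X,1)\|$. Splitting the integral at $e^s=r_0\varepsilon$ gives

$$\|\mathbb E\,\Phi(U)\|\le C'\varepsilon\log\frac{r_1}{r_0\varepsilon}.$$

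By Step 1 in the proof of Theorem 1, the convex hull of the range of $\Phi$ contains a ball of some radius $\rho>0$ around zero in $L\times L$. We can therefore make the law of $U$ feasible in (6) by mixing in another law with weight at most $\|\mathbb E\,\Phi(U)\|/\rho$. This raises the error by at most that weight, which proves the claim. ∎
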